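# LIMITS OF APPROXIMATION FORMULATIONS FOR THE MULTISTAGE CAPACITATED LOT SIZE PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bitran and Matsuo approximated the single product capacitated lot size problem by restricting production to multiples of a constant. They obtained pseudopolynomial algorithms whose error does not depend on the set-up costs, and they anticipated extensions to several products and stages. We show where such extensions must stop.

Consider four products on a two-machine line over $T$ periods, with integer demands, time-varying integer capacities, a constant set-up cost $s$, and no other costs. Restricting lots to multiples of $1/q$ can add $\Omega(sT/\log 2q)$ to the cost. Unless P = NP, no pseudopolynomial algorithm has error at most $sT^{1-\varepsilon}$.

We then give each item its own machine and classify all fixed connected product structures with unit usage and at least four items. For assembly and distribution trees with integer data, integer lots are optimal. For every other structure the problem is strongly NP-hard, provided that either the inventory bounds or the costs may vary over time.

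Key words: Multistage lot size problem, product structure, worst case analysis, strong NP-hardness, pseudopolynomial algorithm.

## 1. Introduction

The subject of this paper is the following capacitated lot size problem with items $V=\{1,\dots,N\}$ and $T$ periods:

$$
\begin{aligned}
\text{(MP)}\qquad v_{MP}=\text{Min}\ &\sum_{t=1}^T\sum_{i\in V}\,[\,s_{it}\delta(X_{it})+p_{it}X_{it}+h_{it}I_{it}\,]\\
\text{s.t.}\ \ &I_{i,t-1}+X_{it}-\sum_{j:\,i\to j}X_{jt}-I_{it}=d_{it}&&\text{for all } i,t\\
&\sum_{i\in C}X_{it}\le m_{Ct}K&&\text{for all } C,t\\
&\ell_{it}\le I_{it}\le u_{it},\quad X_{it}\ge0,\quad I_{i0}=0&&\text{for all } i,t
\end{aligned}
$$

where:

- $X_{it}$, $I_{it}$, $d_{it}$ = production, closing inventory and demand of item $i$ in period $t$,
- $s_{it}$, $p_{it}$, $h_{it}$ = set-up, unit production and unit holding costs,
- $\delta(X)$ = 1 if $X>0$, and 0 otherwise,
- $\ell_{it}$, $u_{it}$ = bounds on inventory,
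- $i\to j$ = an arc of an acyclic graph $G$, the *product structure*, meaning that one unit of $j$ consumes one unit of $i$,
- $C$ = the set of items made on one machine; these sets partition $V$, and the machines are *dedicated* if each makes one item,
- $m_{Ct}K$ = capacity of that machine in period $t$, with $m_{Ct}$ a non-negative integer and $K$ a constant.

Bitran and Matsuo [3] treated the case $N=1$. They showed that lots can be restricted to multiples of $K$ at no cost when the demands and inventory bounds are multiples of $K$. For arbitrary demands and no storage limit, the loss is at most $K\sum_t h_t+K\max_t p_t$. This bound does not involve the set-up costs, and the restricted problem is solvable in time polynomial in $T$ and $m=\max m_{Ct}$. Their paper ends with the expectation that the approach extends to multiple product and multistage problems.

If $N$ is part of the input, known hardness results stand in the way. If $N$ is fixed, the restricted problem is still a shortest path problem of pseudopolynomial size, so the question is whether it remains accurate. We show that it does not, and that no other pseudopolynomial method can replace it unless P = NP.

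### Approximation Problems

For a positive integer $q$, the restricted production policy problem is

$$\text{(RPP}_q)\qquad v_q=\text{the optimal value of (MP) when every } X_{it}\text{ must be a multiple of }K/q .$$

The formulation of [3] corresponds to $q=1$. The second formulation of [3] rounds demands up to multiples of $K$. Our demands are already such multiples, so the lower bounds below persist after this rounding.

A connected structure is *pure* if every item has at most one successor (an assembly tree), or if every item has at most one predecessor (a distribution tree). Otherwise it is *mixed*. Our main results are as follows.

1. For four products on a two-machine line, minimizing the number of set-ups is strongly NP-hard, even within an additive error of $T^{1-\varepsilon}$. Any feasible plan is within $8T$. Moreover, a relative error $\varepsilon$ in (RPP$_q$) can require $q\ge 2^{\Omega(1/\varepsilon)}$ (Propositions 4.3 and 4.4).
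2. On dedicated machines, with time-varying inventory bounds, the same hardness holds for every fixed mixed structure with at least four items (Proposition 6.2).
3. For these structures the problem is also NP-hard with unit capacities, no inventory bounds other than non-negativity, and time-varying demands and costs in $\{0,1\}$. So is the two-machine line with two products (Propositions 6.3 and 6.4).

Section 2 reviews earlier work, and section 3 collects cases in which the restriction is exact. Section 4 treats the line. Sections 5 and 6 treat mixed structures.

Throughout, costs are non-negative, and $d_{it}$, $\ell_{it}$ and the finite $u_{it}$ are non-negative multiples of $K$. We choose units so that $K=1$. Constants in $O(\cdot)$ may depend on $G$.

## 2. Brief Review of the Literature

### (i) One Item

Florian and Klein [7] solved the constant capacity problem in polynomial time. Florian, Lenstra and Rinnooy Kan [8] showed that the general problem is NP-hard but pseudopolynomially solvable. Mehiri, Absi and Suzanne [11] recently derived many polynomial cases from small grids that contain an optimal plan.

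### (ii) Several Products, One Stage

Bitran and Yanasse [5] proved NP-hardness for two products. For a fixed number of products this problem is pseudopolynomially solvable (see section 3). Chen and Thizy [6] proved strong NP-hardness when the number of products is part of the input. Bitran and Matsuo [4] gave error bounds for a different approximation, based on linear programming.

### (iii) Several Stages

Arkin, Joneja and Roundy [2] proved uncapacitated multistage problems NP-hard, using structures that grow with the input. Van Hoesel et al. [12] gave polynomial algorithms for a fixed number of stages in series with a stationary production capacity. Ahmed et al. [1] studied the complexity of the related concave cost flow problems on grids. These serial models are network flow problems and have integer optima.

We know of no earlier strong NP-hardness result for (MP) with a fixed number of items.

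### (iv) Tools

Our reductions use the following theorem.

**Proposition 2.1** (Wojtczak [13, Theorem 5]): Given positive integers $a_1,b_1,\dots,a_n,b_n$ in unary, it is NP-complete to decide whether signs can be chosen so that $\sum_k\pm a_k/b_k=0$.

We call this problem Rational Partition and write $S=\sum_k(a_k+b_k)$.

Three other ideas have precedents. Itai [10] encoded arbitrary linear equations in two-commodity flows. Ganian and Ordyniak [9] proved hardness for narrow integer programs by building large numbers from small coefficients. Combining a set-up cost with a linear cost to force all-or-nothing lots is familiar from [5] and [8]. Our task is to carry out such arithmetic with the few balance equations of one fixed production system.

**Table 2.1: Complexity of (MP) with a Fixed Number of Items**

| System | Integer lots optimal | Complexity | Source |
|---|---|---|---|
| One item | yes | pseudopolynomial | [3], [8] |
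| One stage | yes | pseudopolynomial | standard; section 3 |
| Pure, dedicated machines | yes | pseudopolynomial | standard; section 3 |
| Two-machine line, two or more products | no | strongly NP-hard | sections 4, 6 |
| Mixed, dedicated machines, $N\ge4$ | no | strongly NP-hard | section 6 |
| Mixed, dedicated machines, $N=3$ | no | strong NP-hardness open | section 6 |

## 3. Relation Between (RPP) and (MP)

The arguments in this section are standard. We include them to mark the boundary of the lower bounds.

**Proposition 3.1:** Assume that (MP) is feasible. Then $v_1=v_{MP}$ in each of the following cases.

(a) $G$ has no arcs.

(b) The machines are dedicated and $G$ is pure.

(c) The machines are dedicated, all $u_{it}=\infty$, and, with $p_{i,T+1}=0$,
$$p_{it}-p_{i,t+1}+h_{it}-\sum_{k:\,k\to i}h_{kt}\ge0\quad\text{for all } i,t.\tag{3.1}$$

**Proof:** Take an optimal plan and fix at zero the production variables that vanish in it. It suffices to find an integer solution of the remaining linear program whose linear cost is no larger. Let $Y_{it}=\sum_{\tau\le t}X_{i\tau}$.

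In case (a), and for a distribution tree, the linear program is a network flow problem. For an assembly tree, each constraint bounds one variable $Y_{it}$ or the difference of two. These systems are totally unimodular and have integer data.

In case (c), replace each $Y_{it}$ by $\lfloor Y_{it}\rfloor$; this is the cumulative rounding of [3], taken downwards. Capacities are respected and no set-up is created. The inventory constraints have the form $Y_{it}\ge\sum_{j:\,i\to j}Y_{jt}+\text{integer}$, so they are preserved. The cost coefficient of $Y_{it}$ is the left side of (3.1), so the cost does not rise. ∎

**Proposition 3.2:** For fixed $N$, (RPP$_q$) can be solved in $O(T(qmT+1)^N(qm+1)^N)$ steps.

**Proof:** Use the period and the vector of cumulative productions as the state. This vector determines the inventories. Each period has at most $(qmT+1)^N$ states, and each state has at most $(qm+1)^N$ successors. ∎

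## 4. Lower Bounds for a Two-Machine Line

Let (FL) be the following case of (MP). Each of four products is processed first on machine 1 and then on machine 2, so $G$ consists of four disjoint arcs. Only finished products are demanded. All $\ell_{it}=0$ and $u_{it}=\infty$. Every set-up costs $s>0$, and there are no other costs.

Let $F_i$ be the finished stock of product $i$, and $U_i$ its finished plus semi-finished stock. Machine 1 adds to $U$, machine 2 adds to $F$, and demand is subtracted from both. The inventory constraints are $U\ge F\ge0$.

Fix an integer $W\ge1$ and let $\Lambda=4W+1$. For a set $J$ of $k$ products, the *block* $(J;\,c_1,\dots,c_k;\,c)$ consists of $k$ periods. Machine 1 has capacities $c_1,\dots,c_k$ in these periods. Machine 2 has capacity $c$ in the last period and zero before it. The only demand is $\Lambda$ units of each product in $J$, in the last period.

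We group blocks into five *instructions*. Here $A=\{1,2,3,4\}$, $\emptyset\ne J\ne A$, and $\bar J=A\setminus J$.

- OPEN: $(A;\ \Lambda+W,\dots,\Lambda+W;\ 4\Lambda)$.
- TRADE$(i,j)$: $(\{i,j\};\ 2\Lambda,0;\ 2\Lambda)$.
- SIGN: $(\{1,2\};\ \Lambda+1,\Lambda-1;\ 2\Lambda)$.
- TEST$(J)$: the three blocks $(J;\ \Lambda,\dots,\Lambda;\ |J|(\Lambda+W))$, $(\bar J;\ \Lambda,\dots,\Lambda;\ |\bar J|(\Lambda+W))$ and $(A;\ \Lambda,\dots,\Lambda;\ 4(\Lambda-W))$.
- CLOSE: $(A;\ 4(\Lambda-W),0,0,0;\ 4\Lambda)$.

A *round* consists of OPEN, any sequence of TRADE, SIGN and TEST instructions, and CLOSE. Our instances are sequences of rounds.

The total capacity of each machine equals the total demand, so every feasible plan uses all capacity. Hence $\sum_iU_i$ equals $0$ between rounds and $4W$ at all other block boundaries. Likewise, $F=0$ between instructions.

At the start of a block we therefore have $F_i\le U_i<\Lambda$. Each product in $J$ must then be made on both machines within the block. A block of $k$ periods needs at least $2k$ set-ups, and $v_{MP}\ge2sT$. We call a round *tight* in a plan if each of its blocks has exactly this minimum number.

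Let $z=U-W\mathbf 1$, and let $e_i$ be the $i$th unit vector.

**Proposition 4.1:** In a tight round:

(i) $z=0$ after OPEN;

(ii) TRADE$(i,j)$ adds a real multiple of $e_i-e_j$ to $z$;

(iii) SIGN adds $\pm(e_1-e_2)$ to $z$;

(iv) TEST$(J)$ leaves $z$ unchanged and requires $\sum_{i\in J}z_i=0$.

Conversely, every sequence of vectors that obeys (i)–(iv) and has entries in $[-W,W]$ is realized by a tight round. At the price of one extra set-up, a SIGN may instead leave $z$ unchanged.

**Proof:** In a block with the minimum number of set-ups, only products in $J$ are made, each in one lot per machine. If all $k$ capacities of machine 1 are positive, each is filled by exactly one of the $k$ lots. This gives (i), (iii) and the first part of (iv). In TRADE the two lots on machine 1 add up to $2\Lambda$, which gives (ii).

After the second block of TEST$(J)$ we have $\sum_JF_i=|J|W$ and $\sum_{\bar J}F_i=|\bar J|W$. Since $U\ge F$, both $\sum_Jz_i$ and $\sum_{\bar J}z_i$ are non-negative. Their sum is zero, which proves (iv).

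For the converse, prescribe $U=W\mathbf 1+z$ at the block ends, with $U=0$ after CLOSE. Prescribe $F=0$ with two exceptions. After the first block of TEST$(J)$, put $F_i=U_i$ for $i\in J$. After its second block, put $F=U$.

The lots of a product demanded in a block are then $\Lambda$ plus the change in $U_i$, and $\Lambda$ plus the change in $F_i$. They are at least $\Lambda-2W>0$, and they fill the capacities exactly. Before the last period of a block only machine 1 works and there is no demand, so $U\ge F\ge0$ holds throughout.

Finally, in SIGN one may make $\Lambda$ units of product 1 and one unit of product 2 in the first period, and $\Lambda-1$ units of product 2 in the second. This leaves $z$ unchanged. ∎

The next proposition shows that these instructions can multiply and divide. Write $\langle x,y\rangle$ for the vector $z=(y,-y,x,-x)$.

**Proposition 4.2:** For positive integers $a,b$ there is a sequence SCALE$(a/b)$ of $O(a+b)$ TRADE and TEST instructions with the following property. Starting from $\langle0,y\rangle$, exactly one sequence of vectors obeys (ii) and (iv). It ends at $\langle0,ay/b\rangle$, and its entries have absolute value at most $a|y|$.

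**Proof:** Let $[ij:J]$ denote TRADE$(i,j)$ followed by TEST$(J)$. In each of the following steps, the test determines the amount traded:

$$
\begin{array}{lll}
\text{Move:}&[13:\{1\}]\,[24:\{2\}]&\langle0,y\rangle\to(0,-y,y,0)\to\langle y,0\rangle\\
\text{Add:}&[24:\{4\}]\,[14:\{3,4\}]&\langle x,y\rangle\to(y,-y-x,x,0)\to\langle x,y+x\rangle\\
\text{Subtract:}&[14:\{4\}]\,[24:\{3,4\}]&\langle x,y\rangle\to(y-x,-y,x,0)\to\langle x,y-x\rangle\\
\text{Return:}&[13:\{3\}]\,[24:\{4\}]&\langle x,0\rangle\to(x,0,0,-x)\to\langle 0,x\rangle
\end{array}
$$

Apply Move once and Add $a$ times, reaching $\langle y,ay\rangle$. Next, TRADE$(3,4)$ gives $\langle x,ay\rangle$ with $x$ arbitrary. Apply Subtract $b$ times, and then TEST$(\{1\})$. This forces $x=ay/b$. Finish with Return. Every entry along the way is bounded by $a|y|$ in absolute value. ∎

We first apply this construction to the restricted problems.

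**Proposition 4.3:** For all positive integers $r$ and $R$, there is an instance of (FL) with $T=(110r+10)R$, whose demands and capacities are integers at most 20, such that
$$v_{MP}=2sT\qquad\text{and}\qquad v_q-v_{MP}=\frac{sT}{110r+10}\quad\text{for every }q<2^r .$$

**Proof:** Take $W=1$ and $R$ copies of the following round: OPEN, SIGN, $r$ times SCALE$(1/2)$, CLOSE. A TRADE has 2 periods and a TEST has 8. Thus SCALE$(1/2)$ has 110 periods and the round has $110r+10$. By Propositions 4.1 and 4.2 all rounds can be tight, so $v_{MP}=2sT$.

A tight round reaches $U_1=1\pm2^{-r}$, which is not a multiple of $1/q$. Hence no round is tight in a solution of (RPP$_q$), and $v_q\ge s(2T+R)$. One extra set-up in each SIGN keeps $z=0$ and all lots integer, so equality holds. ∎

Taking $r=\lfloor\log_2q\rfloor+1$ gives an error of $\Omega(sT/\log2q)$. The relative error can therefore decay as slowly as $1/\log q$. In contrast, replacing $K$ by $K/q$ divides the single product bound of [3] by $q$.

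The next proposition applies to all algorithms.

**Proposition 4.4:** Fix $\varepsilon\in(0,1)$. Unless P = NP, no algorithm that runs in time polynomial in $T$ and the largest datum finds, for every feasible instance of (FL), a plan of cost at most $v_{MP}+sT^{1-\varepsilon}$. In particular, (FL) is strongly NP-hard.

**Proof:** Given an instance of Rational Partition, form a round that consists of OPEN, the groups
$$\text{SCALE}(b_k/a_k),\quad\text{SIGN},\quad\text{SCALE}(a_k/b_k)\qquad(k=1,\dots,n),\tag{4.1}$$
then TEST$(\{1\})$ and CLOSE. It has $L=O(S)$ periods.

Under (ii)–(iv), group $k$ takes $\langle0,y\rangle$ to $\langle0,y\pm a_k/b_k\rangle$, and either sign may be chosen. Between groups $|y|\le S$, so all entries are at most $S(S^2+1)$ in absolute value. Take $W=2S^3$. By Proposition 4.1, the round can be tight if and only if the partition exists. It is always feasible, because extra set-ups can keep $z=0$.

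Let $s=1$ and repeat the round $R=L^{\lceil1/\varepsilon\rceil}$ times. Then $T=RL$ and $R>T^{1-\varepsilon}$. The horizon and all data are polynomial in $S$. If the partition exists, $v_{MP}=2T$. Otherwise every plan costs at least $2T+R$. An algorithm with the stated error would distinguish the two cases. ∎

Linear programming finds a feasible plan, and any plan has at most $8T$ set-ups. The exponent in Proposition 4.4 is therefore best possible.

## 5. Arithmetic in Mixed Product Structures

With dedicated machines there is no capacity to trade, so the arithmetic must come from $G$ itself. We develop it abstractly here and convert it to lot size problems in section 6.

For $z\in\mathbb R^N$ let
$$(Bz)_i=z_i-\sum_{j:\,i\to j}z_j .$$
The entry $\Pi_{ij}$ of $\Pi=B^{-1}$ is the number of directed paths from $i$ to $j$, with $\Pi_{ii}=1$. We call the coordinates of $z$ *registers*. A *program* starts at $z=0$ and is a sequence of instructions of three kinds:

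- free$(j)$: $z_j$ takes an arbitrary new value;
- bit$(j)$: $z_j$ increases by some $X\in[0,1]$;
- test$(i,c)$, with $c\in\{0,-1\}$: $z$ is unchanged and must satisfy $(Bz)_i=c$.

A *run* is a sequence of vectors that obeys the instructions. Its *size* is the largest absolute value of an entry. It is *binary* if every bit is 0 or 1.

We write $(J:J')$ for freeing all registers in $J$ and then applying test$(i,0)$ for all $i\in J'$. For example, $(3:1)$ solves the equation $(Bz)_1=0$ for $z_3$, and $(V:V)$ resets $z$ to zero.

Two operations simplify a structure. One is to *delete* an item. The other is to *bypass* an item $k$, which removes $k$ and joins each of its predecessors to each of its successors. A bypass is allowed only if none of these arcs is already present.

A program for the smaller structure can be executed in the larger one. A deleted register is simply left at zero. For a bypassed item $k$, we insert $(k:k)$ before every test. In both cases the runs are the same on the remaining registers, and length and size grow by a constant factor.

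**Proposition 5.1:** Every mixed structure with at least four items can be reduced by deletions and bypasses to a mixed structure with exactly four items.

**Proof:** Consider the underlying undirected graph. Since $G$ is acyclic, any cycle of this graph contains an item with two successors and an item with two predecessors. If there is a triangle, keep it together with one adjacent item.

If there is a cycle but no triangle, keep only a shortest cycle, which has no chord. While its length exceeds four, bypass any item that has one predecessor and one successor. We reach either a cycle of length four, or a cycle of length at least six in which sources and sinks alternate. In the latter case keep four consecutive items.

Suppose finally that the graph is a tree. Choose an item $i$ with at least two successors and an item $j$ with at least two predecessors, as close together as possible. Each item strictly between them has exactly one predecessor and one successor, and we bypass it.

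If now $i\to j$, keep $i$, $j$, another successor of $i$ and another predecessor of $j$. If $j\to i$ or $i=j$, keep $i$, $j$, two predecessors of $j$ and two successors of $i$, and then bypass $i$ and $j$. This leaves a cycle of length four. ∎

A *routine* is a sequence of instructions with an input register and an output register. It begins by freeing every register except the input. It *multiplies by* $\lambda$ if, for every input $y$, it has a run and every run outputs $\lambda y$. Size bounds for a routine refer to a suitable run and ignore the old contents of the freed registers.

A routine without bits that multiplies by $\lambda\ne0$ has an *inverse*: free every register except the output, and then apply the instructions in reverse order. Free and test are symmetric relations. Hence, after its opening frees, the runs of the inverse are the original runs read backwards, and it multiplies by $1/\lambda$.

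**Proposition 5.2:** In every mixed structure with four items there is a register $w$ with the following property. For all positive integers $a,b$, a routine SCALE$(a/b)$ from $w$ to $w$ multiplies by $a/b$. It has no bits, length $O(a+b)$ and size $O(a|y|)$.

**Proof:** It suffices to multiply by $n$ for every $n\ge2$, or by $-n$ for every $n\ge2$, between two fixed registers, with length $O(n)$ and size $O(n|y|)$. We then follow the routine for $2a$ by the inverse of the routine for $2b$.

Write $ij$ for the arc $i\to j$. We claim that, in a suitable topological numbering, the structure appears in Table 5.1.

- The only mixed tree on four items has arcs $12,14,34$. This is case 1.
- A chordless cycle falls under case 2 if it has two sources. With one source, it falls under case 1 if the source and sink are adjacent, and under case 3 otherwise.
- Let a triangle $i\to j\to k$, $i\to k$ have a fourth item $l$ attached by one arc. The arcs $i\to l$ and $l\to k$ give case 1, with the orders $(i,l,j,k)$ and $(i,j,l,k)$. The arcs $l\to i$, $l\to j$, $j\to l$ and $k\to l$ give cases 5, 6, 7 and 8.
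- With five or six arcs, we have case 4 if $14$ is missing, case 2 if $12$ or $34$ is missing, and case 1 otherwise.

**Table 5.1: Multiplication Routines**

| Case | Arcs | Input | Start | Loop | Output |
|---|---|---|---|---|---|
| 1 | at least 12, 14, 34 | $z_3$ | (124:124) | (4:4)(2:1)(4:3)(1:1) | $z_1$ |
| 2 | at least 13, 14, 23, 24 | $z_1$ | (234:234) | (4:2)(3:1) | $z_3$ |
| 3 | 12, 13, 24, 34 | $z_3$ | (24:24) | (1:1)(24:24)(4:3)(3:1)(2:2)(1:1)(3:3)(2:1) | $z_2$ |
| 4 | 12, 13, 23, 24, 34 | $z_1$ | (34:34) | Ref, Half, Ref, Dbl | $z_3$ |
| 5 | 12, 23, 24, 34 | $z_1$ | (34:34) | Ref, Half, Ref, Dbl | $z_3$ |
| 6 | 13, 23, 24, 34 | $z_1$ | (34:34) | (4:3)(3:1)(2:2)(4:4)(3:2) | $z_3$ |
| 7 | 12, 13, 23, 24 | $z_2$ | (4:4) | (3:3)(1:1)(2:2)(3:1)(4:2) | $z_4$ |
| 8 | 12, 13, 23, 34 | $z_2$ | (4:4) | Swap, Dbl′, Swap, Half′ | $z_4$ |

Each routine applies its start once and then repeats its loop. In every step the equations determine the freed registers uniquely. Let $y$ be the input.

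*Case 1.* The start gives $z_1=\kappa y$ for a fixed $\kappa\in\{0,1,2\}$. The loop sets $z_4=0$, adjusts $z_2$ so that $(Bz)_1=0$, sets $z_4=y$, and restores $(Bz)_1=0$ through $z_1$. It therefore adds $y$ to $z_1$. Use $n-\kappa$ loops.

*Case 2.* The start gives $z_2=z_3=z_4=0$. The loop sets $z_4=-z_3$ and then $z_3=y-z_4$, which adds $y$ to $z_3$.

*Case 3.* From $(z_2,z_3)=(x,y)$, the eight steps give in turn
$$z_1=x+y,\quad z_2=z_4=0,\quad z_4=y,\quad z_3=x+y,\quad z_2=y,\quad z_1=x+2y,\quad z_3=y,\quad z_2=x+y .$$

*Cases 4 and 5.* The sequence Dbl = (4:3)(2:2)(4:4)(3:2) doubles $z_3$, and Half = (4:4)(2:2)(34:23) halves it. Let Ref be (2:1)(4:4)(3:2) in case 4 and (2:1)(4:2)(3:3) in case 5. It replaces $z_3$ by $y-z_3$. None of these changes $z_1$. The loop acts on $z_3$ as
$$x\to y-x\to(y-x)/2\to(y+x)/2\to x+y .$$

*Case 6.* From $z_3=x$, the steps give $z_4=x$, $z_3=y$, $z_2=x+y$, $z_4=0$ and $z_3=x+y$.

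In cases 2 to 6 the output register is zero after the start, so $n$ loops yield $ny$.

*Case 7.* From $(z_2,z_4)=(\alpha,\beta)$, the steps give $z_3=0$, $z_1=\alpha$, $z_2=\beta$, $z_3=\alpha-\beta$ and $z_4=2\beta-\alpha$.

*Case 8.* The sequence Swap = (3:3)(1:1)(3:2)(4:3)(2:1) exchanges $z_2$ and $z_4$. The sequence Dbl′ = (3:2)(1:1)(3:3)(2:1) replaces $z_2$ by $2z_2-z_4$. The sequence Half′ = (3:3)(1:1)(23:12) replaces $z_2$ by $(z_2+z_4)/2$. The loop acts on $(z_2,z_4)$ as
$$(\alpha,\beta)\to(\beta,\alpha)\to(2\beta-\alpha,\alpha)\to(\alpha,2\beta-\alpha)\to(\beta,2\beta-\alpha).$$

In cases 7 and 8 we start from $(\alpha,\beta)=(y,0)$, so $n$ loops yield $z_4=-ny$. In all cases the intermediate values are $O(n|y|)$. ∎

The only mixed structure with fewer than four items is the triangle. If we number its items 2, 3, 4, then Dbl and Half provide SCALE$(2)$ and SCALE$(1/2)$ with $w=3$.

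**Proposition 5.3:** In every mixed structure with three or four items there are a rational $\theta\ne0$ and a routine SIGN from $w$ to $w$ with the following properties. It has constant length and two bits $X,X'$. Every run has $X+X'=1$ and outputs $y+\theta(2X-1)$. For every input $y$, each $X\in[0,1]$ occurs in a run of size $O(|y|+1)$.

**Proof:** Let Spread$(i)=(V\setminus\{i\}:V\setminus\{i\})$. From $z_i=y$ it produces $z=y\,\Pi e_i$. Thus it multiplies by $\Pi_{ji}\ge1$ from $i$ to any predecessor $j$. The structure is connected, so these routines and their inverses transfer a value between any two registers with a fixed non-zero rational factor.

Choose an item $i$ with two predecessors $j$ and $k$, named so that $k\to j$ is not an arc. Consider
$$\text{Spread}(i),\quad\text{bit}(i),\quad(j:j),\quad\text{bit}(i),\quad\text{test}(k,-1).$$
After the first bit, $(Bz)_j=(Bz)_k=-X$. The step $(j:j)$ gives $z_j=\Pi_{ji}y+X$ and does not affect $(Bz)_k$. The final test holds exactly when $X+X'=1$. Similarly,
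$$\text{Spread}(i),\quad\text{free}(j),\quad\text{test}(j,-1)$$
gives $z_j=\Pi_{ji}y-1$.

Precede each of these two sequences by a transfer from $w$ to $i$, with factor $\lambda$. Follow it by the inverse of Spread$(i)$, from $j$ to $i$, and then by the inverse of the transfer. With $\theta=1/(\lambda\Pi_{ji})$, we obtain routines Plus and Minus that output $y+\theta X$ and $y-\theta$. Let SIGN be the sequence SCALE$(1/2)$, Plus, SCALE$(2)$, Minus. ∎

By Proposition 5.1, the routines of Propositions 5.2 and 5.3 are available in every mixed structure with at least four items.

## 6. Lower Bounds for Mixed Product Structures

We convert programs into instances of (MP) in two ways. The first uses inventory bounds and has only set-up costs. The second uses time-varying costs and has only 0–1 data. Machines are dedicated except in Proposition 6.4.

**Proposition 6.1:** Let a program have $L$ instructions, and suppose that its bits form pairs that sum to one in every run. Call a pair *split* if both of its bits are positive. For any integer $M\ge1$, one can construct a number $n_0$ and an instance with $L+1$ periods, integer data $O(LM)$, a constant set-up cost and no other costs, such that:

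(i) every feasible plan defines a run, and its number of set-ups is $n_0$ plus the number of split pairs;

(ii) every run of size at most $M$ arises from a feasible plan.

In this correspondence, registers differ from cumulative productions by fixed integers.

**Proof:** Let $\gamma$ be the largest row sum of $\Pi$. Put $\Lambda=2\gamma NM+1$ and $W=L\Lambda+NM$. Number the periods $0,\dots,L$, and let all demands be zero. In period 0, require $I=W\mathbf 1$ and provide the capacities $W\Pi\mathbf 1$. This forces $N$ set-ups.

Period $t\ge1$ represents instruction $t$. Item $j$ has capacity $2\Lambda$ if the instruction is free$(j)$, capacity 1 if it is bit$(j)$, and capacity 0 otherwise. Let $g_{jt}$ be $\Lambda$ times the number of instructions free$(j)$ among the first $t$. Define
$$z_t=\sum_{\tau=1}^tX_\tau-g_t,\qquad\text{so that}\qquad I_t=W\mathbf 1+Bg_t+Bz_t .$$
Choose the inventory bounds to express $|(Bz_t)_i|\le NM$ for all $i$, and also $(Bz_t)_i=c$ if instruction $t$ is test$(i,c)$. These bounds are non-negative because $(Bg_t)_i\ge-L\Lambda$.

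For a feasible plan, the sequence $z_t$ is then a run, and its size is at most $\gamma NM$. The lot in a free period equals $\Lambda$ plus the change in the register, so it is at least 1. Each pair of bits needs one set-up, or two if it is split. This proves (i), with $n_0$ equal to $N$ plus the number of free instructions plus the number of pairs.

Conversely, a run of size at most $M$ satisfies the inventory bounds, and its lots in free periods lie in $[\Lambda-2M,\Lambda+2M]\subseteq[0,2\Lambda]$. This proves (ii). ∎

**Proposition 6.2:** Fix a mixed structure $G$. Consider instances with time-varying capacities and inventory bounds, a constant set-up cost $s>0$, and no other costs.

(a) For all positive integers $r$ and $R$, there is an instance with $T=O(rR)$ such that $v_q-v_{MP}=sR$ for every $q<2^r$.

(b) Suppose that $N\ge4$, and fix $\varepsilon\in(0,1)$. Unless P = NP, no pseudopolynomial algorithm finds a plan of cost at most $v_{MP}+sT^{1-\varepsilon}$ for every feasible instance.

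**Proof:** (a) Take $R$ copies of the following round: $(V:V)$, SIGN, and $r'$ times SCALE$(1/2)$. A round ends with $z_w=\theta(2X-1)2^{-r'}$. For every choice of the values $X$ there is a run of size $O(1)$, so we apply Proposition 6.1 with a constant $M$. Binary runs give $v_{MP}=sn_0$.

If $X=1/2$, SIGN outputs zero, and the halvings need only the value zero. The run with all pairs split in this way can therefore be chosen with a common denominator $Q$ that depends only on $G$. Multiply all quantities in the instance by $Q$. This run becomes an integer plan, so $v_q\le s(n_0+R)$.

Choose $r'=r+O(1)$ so that $Q|\theta|2^{-r'}\le2^{-r}$. A round whose pair is not split has $0<Q|z_w|<1/q$. Some cumulative production is then not a multiple of $1/q$. Hence every solution of (RPP$_q$) splits all $R$ pairs.

(b) Given an instance of Rational Partition, form the round
$$(V:V),\quad\text{the groups (4.1)},\quad\text{Spread}(w),\quad\text{test}(w,0),\tag{6.1}$$
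using the routines of section 5. The last two steps require $z_w=0$. In a binary run, group $k$ adds $\pm\theta a_k/b_k$ to $z_w$.

A binary run therefore exists if and only if the partition exists. In that case there is one of size $M=O(S^3)$. Taking every $X=1/2$ always gives a run of size $O(1)$, so the instance will be feasible.

Repeat the round $R$ times and apply Proposition 6.1. We get $v_{MP}=sn_0$ if the partition exists, and $v_{MP}\ge s(n_0+R)$ otherwise. Since $T=O(RS)$, a value of $R$ polynomial in $S$ makes $R>T^{1-\varepsilon}$. ∎

**Proposition 6.3:** Fix a mixed structure with $N\ge4$. Then (MP) is NP-hard even if all capacities equal 1, all $\ell_{it}=0$ and $u_{it}=\infty$, only end items are demanded, and all demands and cost coefficients lie in $\{0,1\}$.

**Proof:** Take the program (6.1) followed by $(V:V)$, with $M=O(S^3)$ as above. We construct an instance and a threshold that is attained if and only if the program has a binary run.

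*Costs.* Each item has one of four types in each period. It is closed, with zero holding cost, unless we say otherwise.

| Type | $(s_{it},p_{it})$ | Penalty |
|---|---|---|
| closed | $(1,1)$ | $\delta(X)$ |
| open | $(0,1)$ | $0$ |
| binary | $(1,0)$ | $\delta(X)-X$ |
| forced | $(0,0)$ | $1-X$ |

The set-up and production cost equals $X$ plus the penalty, less 1 for the forced type. Let $n_1$ be the number of forced periods and $D$ the vector of total demands. Total production is $\Pi(D+I_T)$, so a plan costs
$$(\mathbf 1^{\top}\Pi D-n_1)+\mathbf 1^{\top}\Pi I_T+\text{penalties}+\text{holding costs}.$$
The first term is the threshold, and the other terms are non-negative. The threshold is attained exactly when $I_T=0$, no holding cost is paid, closed lots are 0, binary lots are 0 or 1, and forced lots are 1. Call such a plan *exact*.

*Shifting inventories.* We define two sequences of periods recursively.

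- Up$(i)$ consists of Up$(k)$ for each predecessor $k$ of $i$, followed by a forced period for $i$.
- If $i$ is an end item, Down$(i)$ is one period with a unit demand for $i$. Otherwise, fix a successor $j$ of $i$. Then Down$(i)$ consists of Up$(k)$ for each predecessor $k\ne i$ of $j$, a forced period for $j$, and Down$(j)$.

Both sequences have length $O(1)$. By induction, in an exact plan they change $I$ by $e_i$ and $-e_i$ respectively. Also by induction, no inventory falls below the smaller of its values at the two ends of the sequence.

*Instructions.* Let $W=NM$. Begin with $W$ copies of Up$(i)$ for each $i$, and end with $W$ copies of Down$(i)$ for each $i$. In between, translate the program as follows.

- For free$(j)$, use $2M$ copies of Up$(k)$ for each predecessor $k$ of $j$, then $4M$ open periods for $j$, then $2M$ copies of Down$(j)$. If $\xi\in[0,4M]$ units are made in the open periods, $I$ changes by $(\xi-2M)Be_j$.
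- For bit$(j)$, use one binary period for $j$.
- For test$(i,c)$, use $W+c$ copies of Down$(i)$, one period with $h_{it}=1$, and $W+c$ copies of Up$(i)$.

For an exact plan, define $z$ between instructions by $I=W\mathbf 1+Bz$. The inventory charged in test$(i,c)$ is $(Bz)_i-c$, and it must vanish. Thus $z$ is a binary run.

Conversely, take a binary run of size at most $M$, and choose the open and binary lots to follow it. Between instructions $W\mathbf 1+Bz\ge0$. Within a free instruction, no inventory falls below the smaller of its initial and final values. Within a test, the tested inventory falls exactly to zero, and no other falls below its initial value. The run ends at $z=0$, so $I_T=0$. The plan is feasible and exact.

The horizon is $O(SM)$, which is polynomial in $S$. ∎

Propositions 3.1, 3.2 and 6.2 give the following classification.

**Corollary 6.1:** Fix a connected structure $G$ with dedicated machines, and allow arbitrary costs and inventory bounds. The following are equivalent:

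(i) $G$ is pure;

(ii) $v_1=v_{MP}$ for every feasible instance;

(iii) for some $q$, the error $v_q-v_{MP}$ has a finite bound that depends only on data other than the set-up costs.

If $N\ge4$ and P ≠ NP, they are also equivalent to:

(iv) (MP) has a pseudopolynomial algorithm.

Proposition 6.2 uses storage limits, and Proposition 6.3 uses costs that violate (3.1). By Propositions 3.1(c) and 3.2, the problem on dedicated machines is pseudopolynomially solvable when both features are absent. The line of section 4 needs neither, because its machines are shared.

The construction of Proposition 6.3 also covers the smallest line with more than one product and more than one stage.

**Proposition 6.4:** For two products on a two-machine line, (MP) is NP-hard under the restrictions on the data listed in Proposition 6.3.

**Proof:** Let the arcs be $1\to2$ and $3\to4$, and let the machines be $\{1,3\}$ and $\{2,4\}$. In the translation above at most one item is not closed in any period, so sharing the machines changes nothing.

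Add an instruction *trade*, which adds an arbitrary multiple of $e_2-e_4$ to $z$. Translate it by $2M$ copies each of Up$(1)$ and Up$(3)$, then $4M$ periods in which items 2 and 4 both have $(s_{it},p_{it})=(0,0)$, then $2M$ copies each of Down$(2)$ and Down$(4)$. Each middle period counts once in $n_1$ and has penalty $1-X_{2t}-X_{4t}\ge0$.

In an exact plan the amounts made in the middle periods satisfy $\xi_2+\xi_4=4M$. Hence $z$ changes by $(\xi_2-2M)(e_2-e_4)$, as required. Feasibility for runs of size at most $M$ follows as for a free instruction.

With input $z_1=y$, start with (34:34) and repeat the loop
$$(2:1),\quad(4:3),\quad\text{trade},\quad\text{test}(2,0),\quad(3:3).$$
Each loop adds $y$ to $z_3$. Trade is a symmetric relation, so inverses exist, and we obtain SCALE with $w=1$.

For SIGN, use SCALE$(1/2)$, bit$(1)$, SCALE$(2)$, (2:1), free$(1)$, test$(1,-1)$. This outputs $y+2X-1$. The proof of Proposition 6.3 does not need the bits to be paired, so it now applies to the program (6.1). ∎

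## 7. Conclusions

For a fixed number of items and data that are multiples of $K$, the restricted formulation of Bitran and Matsuo stays exact for a single stage and for pure structures on dedicated machines. For a two-machine line with four products, and for every mixed structure with inventory bounds, no fixed refinement of the grid has an error independent of the set-up costs. Except possibly for the triangle, these problems are strongly NP-hard, although their integer versions are pseudopolynomially solvable. The hardness comes from fractional lots, since a few inventory levels can record a long history of set-up decisions.

We leave two questions open. The first is whether the triangle has a pseudopolynomial algorithm; Proposition 6.2(a) excludes only uniform grids of polynomial size. The second is whether Proposition 4.4, in which set-ups are the only cost, holds for two or three products.

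## References

1. Ahmed, S., He, Q., Li, S., and Nemhauser, G. L. (2016). On the Computational Complexity of Minimum-Concave-Cost Flow in a Two-Dimensional Grid. *SIAM J. Optim.* 26, 2059–2079.
2. Arkin, E., Joneja, D., and Roundy, R. (1989). Computational Complexity of Uncapacitated Multi-Echelon Production Planning Problems. *Oper. Res. Lett.* 8, 61–66.
3. Bitran, G. R., and Matsuo, H. (1983). Approximation Formulations for the Single Product Capacitated Lot Size Problem. Working Paper OR 120-83, MIT. Published in *Oper. Res.* 34 (1986), 63–74.
4. Bitran, G. R., and Matsuo, H. (1986). The Multi-Item Capacitated Lot Size Problem: Error Bounds of Manne's Formulations. *Management Sci.* 32, 350–359.
5. Bitran, G. R., and Yanasse, H. H. (1982). Computational Complexity of the Capacitated Lot Size Problem. *Management Sci.* 28, 1174–1186.
6. Chen, W.-H., and Thizy, J.-M. (1990). Analysis of Relaxations for the Multi-Item Capacitated Lot-Sizing Problem. *Ann. Oper. Res.* 26, 29–72.
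7. Florian, M., and Klein, M. (1971). Deterministic Production Planning with Concave Costs and Capacity Constraints. *Management Sci.* 18, 12–20.
8. Florian, M., Lenstra, J. K., and Rinnooy Kan, A. H. G. (1980). Deterministic Production Planning: Algorithms and Complexity. *Management Sci.* 26, 669–679.
9. Ganian, R., and Ordyniak, S. (2018). The Complexity Landscape of Decompositional Parameters for ILP. *Artificial Intelligence* 257, 61–71.
10. Itai, A. (1978). Two-Commodity Flow. *J. ACM* 25, 596–611.
11. Mehiri, E.-M., Absi, N., and Suzanne, E. (2026). Grid Theory and Polynomiality in Dynamic Lot-Sizing. arXiv:2610.03559.
12. van Hoesel, S., Romeijn, H. E., Romero Morales, D., and Wagelmans, A. P. M. (2005). Integrated Lot Sizing in Serial Supply Chains with Production Capacities. *Management Sci.* 51, 1706–1719.
13. Wojtczak, D. (2018). On Strong NP-Completeness of Rational Problems. arXiv:1802.09465.
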